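# Service-Level Triggers for Inventory Repositioning in Networks with One-Period Rentals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when to reposition inventory in a one-way rental network. The optimal policy leaves inventory alone inside a no-repositioning region, which depends on the value function and need not be convex. We ask what is lost by replacing this region with the convex set of states at which the expected lost sales cost of the coming period is at most a threshold. We assume that rentals last one period and that demand and returns are i.i.d. over time. Let $\kappa$ be the ratio of the largest repositioning cost to the smallest lost sales penalty. First, we show that some policy with such a region has long-run cost at most $1.87(1+2\kappa)$ times the optimum if repositioning costs are symmetric, and at most $\frac{e}{e-1}(1+2\kappa)$ times the optimum if demand is balanced. These factors do not depend on the number of locations, the fleet size, or the demand distribution. They hold for discounted costs up to an additive constant. For policies that stop at the boundary of the region, $e/(e-1)\approx1.582$ cannot be replaced by $1.54$, and linear growth in $\kappa$ is unavoidable. Second, for fully observed demand with finite variance, we give a simulation procedure that converts any stationary policy having a steady state into a policy of this form. The same factors apply, relative to the given policy and up to sampling error.

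**Keywords:** rental networks • inventory repositioning • no-repositioning region • service levels • performance guarantees

## 1. Introduction

We study a firm that rents out a fixed fleet from several locations and lets customers end their trips anywhere. Random trips leave some locations short, so the firm periodically pays to move units. Benjaafar et al. (2022) show that, when the cost-to-go is convex, the optimal policy does nothing inside a *no-repositioning region* and otherwise moves the system to the boundary of that region. They also show by example that the region can be nonconvex. Their membership test uses subgradients of a value function whose dimension grows with the number of locations.

Their model contains a much simpler object, the expected lost sales cost $l(x)$ of the coming period at inventory levels $x$. This is a sum of one-dimensional functions, one for each location. It suggests a rule that a manager could monitor directly: reposition only when $l(x)$ exceeds a threshold $\theta$, and stop when it is back at $\theta$. We call such a rule a *service-level policy*. Its no-repositioning region is convex, and the repositioning costs, the trip destinations, and the dependence among demands affect it only through the number $\theta$. How much can it cost to use this region in place of the optimal one?

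We answer this question for one-period rentals and i.i.d. demand and returns. We make two contributions, one structural and one computational.

- We show that the loss in long-run cost is a factor that depends only on the cost ratio $\kappa$. It is at most $1.87(1+2\kappa)$ for symmetric repositioning costs and at most $\frac{e}{e-1}(1+2\kappa)$ for balanced demand (Theorem 2). For service-level policies, the constant $e/(e-1)$ is within 3% of the best possible, and the linear dependence on $\kappa$ is necessary (Theorem 3).
- We show how to obtain the destinations of the moves by simulating an existing stationary policy (Theorem 4). This needs a steady state for that policy and fully observed demand with finite variance, but it does not need the solution of a dynamic program.

Both contributions rest on a sharp inequality (Theorem 1). One might expect that a service target is much cheaper to meet on most days than on every day. With balanced demand, this is false for repositioning. Apart from a term for lost sales and a start-up term, meeting the target in 90% of periods costs at least 90% as much as meeting it always.

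Our results simplify the decision of *when* to reposition. They do not give a closed form for *where* to send units, and they do not cover rentals that last several periods.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents the inequality, Section 5 the guarantees and their limits, and Section 6 the simulation procedure. Section 7 concludes. Complete proofs are in the Electronic Companion.

### 1.1. Notation

For a fleet of size $N$ and $n$ locations, let $\mathcal A=\{x\in\mathbb R^n:\sum_i x_i=N\}$ and $\Delta=\{x\in\mathcal A:x\ge0\}$. Minima and positive parts of vectors are taken componentwise. We write $I$ for the identity matrix and $e$ for the base of the natural logarithm.

## 2. Literature Review

The structure of optimal repositioning is studied by Li and Tao (2010) and He et al. (2020) for two locations, and by Benjaafar et al. (2022) for general networks. Later work analyzes simpler policies. Akturk et al. (2025) use a mean-field approximation, and Hosseini et al. (2025) use a fluid model.

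The paper closest to ours is Jiang et al. (2025), who study the same one-period rental model under long-run average cost. They show that the best base-stock policy is asymptotically optimal in two limiting regimes, one with many locations and one with large lost sales penalties. A base-stock policy has a single point as its no-repositioning region, and it has no guarantee that is uniform over instances (see Example 1). To our knowledge, ours is the first such guarantee for an explicit family of no-repositioning regions.

Another stream treats vehicle sharing as a closed queueing network and bounds the *revenue* of static policies. See Banerjee et al. (2022) and the tight bounds of Elmachtoub and Shi (2026). A revenue guarantee does not imply a cost guarantee, because the optimal cost can be an arbitrarily small share of revenue. Service constraints imposed in every period are studied for a single location by Chen and Krass (2001).

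Our analysis borrows from several areas. Proposition 1 is a discrete-time counterpart of results in ergodic singular control (Menaldi et al. 1992, Hynd 2012). In particular, Hynd gives a max-min formula for the optimal cost and uses convexity of the value function to bound the no-action region. We use convexity in the same way, but apply it to the value function of a constrained problem in order to bound every other policy. Moving to a sublevel set of the running cost appears in the online algorithm of Chen et al. (2018). The averaging over quantiles in Lemma EC.1 is the device used for facility location by Shmoys et al. (1997). Section 6 uses the recurrence formula of Kac (1947) and the idea of lazily following another policy (Manasse et al. 1990).

## 3. Problem Formulation

We use the model of Benjaafar et al. (2022). In period $t$, the firm observes inventory $x_t\in\Delta$ and repositions to $y_t\in\Delta$ at cost $C(y_t-x_t)$. Here $C(z)$ is the minimum cost of a flow with net inflow $z$, under unit costs $c_{ij}\ge0$ that satisfy the triangle inequality. Demand $d_t\ge0$ and a matrix $P_t$ of return fractions are then realized. Each unit of lost demand at location $i$ costs $\beta_i>0$. We make two assumptions throughout.

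**Assumption 1.** *Rentals last one period; that is, every row of $P_t$ sums to one.*

**Assumption 2.** *The pairs $(d_t,P_t)$ are i.i.d. over time, and $d_t$ has finite mean.*

Within a period, demands and returns may be dependent in any way. The expected lost sales cost and the cost ratio are
$$l(y)=\sum_i\beta_i\,\mathbb E(d_{t,i}-y_i)^+,\qquad \kappa=\frac{c_{\max}}{\min_i\beta_i},$$
where $c_{\max}=\max_{i,j}c_{ij}$. The function $l$ is convex and continuous. We place no restriction on $\kappa$, and we do not need the optimal value function to be convex.

The state update $x_{t+1}=(y_t-d_t)^++P_t^T\min(y_t,d_t)$ can be written as
$$x_{t+1}=y_t+\xi_t+\zeta_t,\qquad \xi_t=(P_t^T-I)d_t,\qquad \zeta_t=(I-P_t^T)(d_t-y_t)^+. \tag{1}$$
The i.i.d. vector $\xi_t$ is the displacement that would occur if all demand were served, and $\zeta_t$ corrects for lost trips. Let $m=\mathbb E\xi_t$ and $D=C(m)$. Demand is *balanced* if $m=0$, in which case $D=0$. Costs are *symmetric* if $c_{ij}=c_{ji}$ for all $i,j$.

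Policies may be randomized and may depend on the past. To treat the usual criteria together, fix weights $\alpha_1\ge\alpha_2\ge\dots\ge0$ that sum to one. For a policy and a set $K\subseteq\Delta$, define
$$R=\sum_t\alpha_t\,\mathbb E\,C(y_t-x_t),\qquad L=\sum_t\alpha_t\,\mathbb E\,l(y_t),\qquad \phi(K)=\sum_t\alpha_t\,\mathbb P(y_t\in K).$$
The cost of the policy is $R+L$. The initial state enters our bounds through the start-up term $\delta=\alpha_1c_{\max}N$.

The weights $\alpha_t=(1-\rho)\rho^{t-1}$ give the normalized discounted cost with discount factor $\rho$. The *long-run cost* is the upper limit of $R+L$ under $\alpha_1=\dots=\alpha_T=1/T$ as $T\to\infty$, and in this limit $\delta$ vanishes. Its infimum over policies is $J^*$.

For $\theta\ge\min_\Delta l$, let $K_\theta=\{y\in\Delta:l(y)\le\theta\}$. A *service-level policy with threshold $\theta$* is a policy that satisfies
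$$y_t=x_t\ \text{ if } l(x_t)\le\theta;\qquad l(y_t)=\theta\ \text{ otherwise.} \tag{2}$$
This is the form of the optimal policy in theorem 3 of Benjaafar et al. (2022), with $K_\theta$ as the no-repositioning region.

## 4. The Cost of Staying in a Convex Set

We first study the cost of holding a random walk with steps $\xi_t$ inside a set $K$. Let $\mathcal W$ be the set of convex functions $w:\mathcal A\to\mathbb R$ such that
$$w(x)\le w(x')+C(x'-x)\quad\text{for all }x,x'\in\mathcal A, \tag{3}$$
and let $Gw(y)=\mathbb E\,w(y+\xi_t)-w(y)$.

**Proposition 1.** *Let $K\subseteq\Delta$ be nonempty, compact, and convex.*

a. *There are a number $M(K)$ and a function $w\in\mathcal W$ such that*
$$M(K)+w(x)=\min_{y\in K}\{C(y-x)+\mathbb E\,w(y+\xi_t)\}\quad\text{for all }x\in\mathcal A. \tag{4}$$

b. *The number is unique, and $M(K)=\max_{w'\in\mathcal W}\min_{y\in K}Gw'(y)$.*

c. *Let $\pi_K(x)$ be the minimizer in (4) nearest to $x$. The segment from $x$ to $\pi_K(x)$ meets $K$ only at $\pi_K(x)$. In particular, $\pi_K(x)=x$ on $K$. In the rental network, the policy $y_t=\pi_K(x_t)$ satisfies $R\le M(K)+\kappa L+\delta$.*

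Thus $M(K)$ measures the repositioning needed to be in $K$ in every period. The next theorem shows how little can be saved by being there less often.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every nonempty compact convex set $K\subseteq\Delta$ and every policy,*
$$R+\kappa L+\delta\ \ge\ \phi(K)\,M(K)-\big(1-\phi(K)\big)D. \tag{5}$$

The proof, in EC.1.3, uses $w$ as a potential. Inside $K$, the displacement $\xi_t$ raises the potential by exactly $M(K)$ in expectation. Outside $K$, convexity prevents it from lowering the potential by more than $D$. The potential is bounded on $\Delta$, so repositioning and lost sales must remove whatever accumulates.

**Example 1.** Let $n=2$, $c_{12}=c_{21}=1$, and $\beta_1=\beta_2\ge1$, and let $N\ge2$ be an integer. In each period, one unit is requested at a uniformly chosen location for a trip to the other.

Let $K$ restrict the inventory at location 1 to a subinterval of $[1,N-1]$ that has integer endpoints and contains $k$ integers. No sales are lost in $K$. From an integer state, $\pi_K$ produces a reflected random walk with uniform stationary distribution, so its long-run cost is $1/k$. Proposition 1(c) and Theorem 1 then give $M(K)=1/k$.

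Now take such an interval $K'\supseteq K$ with $k'$ integers. In the long run, $\pi_{K'}$ has $L=0$, $\phi(K)=k/k'$, and $R=1/k'$. Hence (5) holds with equality.

In this example, the service-level policy with $\theta=0$ costs $1/(N-1)$ per period. Every base-stock policy costs at least 1, because each unit of demand is either lost or brought back.

## 5. The Service-Level Policy

### 5.1. The Performance Guarantee

By Proposition 1(c) and the continuity of $l$, the policy $\pi_{K_\theta}$ satisfies (2). Its cost is at most $M(K_\theta)+(1+\kappa)\theta+\delta$. We choose the threshold that minimizes this bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. The function $M(K_\theta)+(1+\kappa)\theta$ has a minimizer $\theta^*$. Let $\hat J$ be the cost of the stationary service-level policy $\pi_{K_{\theta^*}}$, and let $R$ and $L$ be the costs of any policy under the same weights.*

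a. *We have*
$$\hat J\le\frac{e}{e-1}\big(R+(1+2\kappa)L\big)+\frac{D}{e-1}+3\delta.$$

b. *If costs are symmetric, then $\hat J\le1.87\big(R+(1+2\kappa)L\big)+3\delta$.*

*In particular, the long-run cost of $\pi_{K_{\theta^*}}$ is at most $\frac{e}{e-1}(1+2\kappa)J^*$ if demand is balanced, and at most $1.87(1+2\kappa)J^*$ if costs are symmetric.*

To see the idea, take $\kappa=D=\delta=0$, and let $\theta$ be the $u$-quantile of $l(y_t)$ under the competing policy. Theorem 1 gives $M(K_\theta)\le R/u$. Averaging $R/u+\theta$ over $u\in[1/e,1]$ gives the constant.

The policy does not depend on the weights. With symmetric costs, its total discounted cost from state $x$ is therefore at most
$$1.87(1+2\kappa)\,v(x)+3c_{\max}N$$
for every discount factor at once, where $v$ is the optimal discounted cost. When no move costs more than a lost sale, the multiplicative factor is at most $5.61$.

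The factor improves when expected lost sales vary little from period to period. We say that a stationary policy *has a steady state* if the Markov chain $(y_t)$ has an invariant distribution.

**Corollary 1.** *Suppose in addition that demand is balanced or costs are symmetric. Consider a stationary policy with a steady state in which its costs are $R$ and $L>0$ and $l(y_t)$ has coefficient of variation $\chi$. Then the long-run cost of $\pi_{K_{\theta^*}}$ is at most $(1+2\chi^{2/3})\big(R+(1+2\kappa)L\big)$.*

### 5.2. Limits of the Guarantee

**Theorem 3.** *Consider three-location instances that satisfy Assumptions 1 and 2 and have balanced demand and symmetric costs.*

a. *There are such instances, with $\kappa$ arbitrarily small, in which every service-level policy has long-run cost above $1.541\,J^*$.*

b. *For every $\kappa\ge1$, there is such an instance in which every service-level policy has long-run cost at least $1/4$, while $J^*\le1/(2\kappa)$.*

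For balanced demand and $\kappa\to0$, the best constant therefore lies between $1.541$ and $1.582$. Both constructions have two locations with no repositioning cost between them, and both use the requirement in (2) that a policy stop at the boundary. They do not exclude better constants for policies that move into the interior of $K_\theta$.

## 6. A Simulation Approach

Computing $\pi_{K_\theta}$ requires solving (4), which is a multidimensional dynamic program. We now avoid this step when some stationary policy $\pi$ is already available, for instance from the approximate dynamic programming algorithm of Benjaafar et al. (2022).

### 6.1. The Algorithm

The algorithm in Table 1 runs $S$ copies of the network under $\pi$. Every copy receives the real demand. A copy that violates the service level is run forward on simulated demand until it complies again. The average of the copies then lies in $K_\theta$ by convexity, and their simulation noise largely cancels. The real system moves toward this average only when it must.

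**Table 1.** Conversion to a Service-Level Policy

```
Input: policy π with invariant distribution ν, threshold θ, integer S
Draw copies y^1, ..., y^S from ν conditioned on K_θ
for t = 1, 2, ...
    Let ŷ_t be the average of the copies
    Let y_t be the first point of K_θ on the segment from x_t to ŷ_t
    Reposition to y_t and observe (d_t, P_t)
    for j = 1, ..., S
        Update y^j by (1) using (d_t, P_t), then apply π
        while l(y^j) > θ
            Update y^j by (1) using a fresh independent sample, then apply π
        end while
    end for
end for
```

The algorithm must observe all of $(d_t,P_t)$, including lost demand, and it must be able to sample from their distribution.

### 6.2. Performance of the Algorithm

Let $\sigma$ be the sum of the standard deviations of the components of $\xi_t$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\sigma<\infty$. Let $\pi$ have invariant distribution $\nu$ with steady-state costs $R$ and $L$, and let $\phi=\nu(K_\theta)>0$. The algorithm in Table 1 is a service-level policy. It evaluates $\pi$ at most $S/\phi$ times per period in expectation, and its long-run cost is at most*
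$$\frac{R+\kappa L+D}{\phi}-D+(1+\kappa)\theta+\frac{c_{\max}\sigma}{2}\sqrt{\frac{1-\phi}{S\phi}}. \tag{6}$$
*For some $\theta$ with $\phi\ge1/e$, this is at most the bound of Theorem 2(a) with $\delta=0$, plus $c_{\max}\sigma/\sqrt S$. With symmetric costs, the same is true of the bound of Theorem 2(b).*

All quantities in (6) are either model parameters or steady-state averages under $\pi$. The threshold can therefore be chosen by minimizing (6) over the quantiles of $l(y_t)$.

## 7. Conclusion

The optimal no-repositioning region is implicit and can be nonconvex. For one-period rentals with i.i.d. demand and returns, and with symmetric costs or balanced demand, a sublevel set of the expected lost sales cost can replace it. The resulting loss in long-run cost is a factor that depends only on $\kappa$. The reason is that occasional lapses in service save little repositioning.

Two questions remain. One is the exact constant between $1.541$ and $1.582$. The other is the right trigger when rentals last several periods. In that case, ongoing rentals create a state-dependent drift, and our proof of Theorem 1 does not apply to on-hand inventory.

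# Electronic Companion

## EC.1. Appendix

### EC.1.1. Preliminary Bounds

The function $C$ is positively homogeneous and subadditive, and $C(z)\le\frac{c_{\max}}2\|z\|_1$ (Benjaafar et al. 2022, lemmas EC.1 and EC.3). In particular, $C(x-x')\le c_{\max}N$ for $x,x'\in\Delta$.

We have $\|\zeta_t\|_1\le2\sum_i(d_{t,i}-y_{t,i})^+$, and $y_t$ is independent of $(d_t,P_t)$. Therefore,
$$\mathbb E\,C(\pm\zeta_t)\le\kappa\,\mathbb E\,l(y_t). \tag{EC.1}$$

For any bounded sequence $(a_t)$, summation by parts gives
$$\sum_t\alpha_t(a_{t+1}-a_t)=\sum_t(\alpha_t-\alpha_{t+1})(a_{t+1}-a_1).$$
The coefficients on the right are nonnegative and sum to $\alpha_1$. Hence every $w\in\mathcal W$ satisfies
$$\Big|\sum_t\alpha_t\,\mathbb E[w(x_{t+1})-w(x_t)]\Big|\le\delta. \tag{EC.2}$$

By (1), $-m=\mathbb E[(y_t-x_t)+\zeta_t+(x_t-x_{t+1})]$. Average this identity over $t$ and apply $C$. Subadditivity, Jensen's inequality, (EC.1), and the same summation by parts give
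$$C(-m)\le R+\kappa L+\delta. \tag{EC.3}$$

### EC.1.2. Proof of Proposition 1

*Part (a).* Fix $x^0\in K$, and let $\mathcal W_0=\{w\in\mathcal W:w(x^0)=0\}$. This set is convex, and its members share a Lipschitz constant. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

Let $\mathcal Tw(x)$ denote the right side of (4). The function $\mathcal Tw$ is convex, because it is a partial minimum of a jointly convex function over a convex set. It satisfies (3), because $C$ is subadditive.

If $w_k\to w$ in $\mathcal W_0$, then $\mathbb E\,w_k(y+\xi_t)\to\mathbb E\,w(y+\xi_t)$ by dominated convergence. The common Lipschitz constant makes this convergence uniform on $K$. Hence $w\mapsto\mathcal Tw-\mathcal Tw(x^0)$ maps $\mathcal W_0$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point, which solves (4) with $M(K)=\mathcal Tw(x^0)$.

*Part (c).* The minimizers in (4) form a compact convex set, so the nearest one is unique. It is the limit, as $\epsilon\downarrow0$, of the unique minimizer obtained after adding $\epsilon\|y-x\|_2^2$ to the objective. That minimizer is continuous in $x$, so $\pi_K$ is measurable.

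Let $f(y)=\mathbb E\,w(y+\xi_t)$, which also satisfies (3). Let $y=\pi_K(x)$, and let $y'\in K$ lie on the segment from $x$ to $y$. Then
$$C(y'-x)+f(y')\le C(y'-x)+C(y-y')+f(y)=C(y-x)+f(y).$$
So $y'$ is also a minimizer, and hence $y'=y$. For $x\in K$, this gives $\pi_K(x)=x$, and (4) becomes
$$Gw(x)=M(K)\quad\text{for all }x\in K. \tag{EC.4}$$

Under $\pi_K$, equation (4) reads $C(y_t-x_t)=M(K)+w(x_t)-f(y_t)$. By (1) and (3), $w(x_{t+1})\le w(y_t+\xi_t)+C(-\zeta_t)$. With (EC.1), these give
$$\mathbb E\,C(y_t-x_t)\le M(K)+\mathbb E[w(x_t)-w(x_{t+1})]+\kappa\,\mathbb E\,l(y_t).$$
Averaging over $t$ and using (EC.2) proves the bound on $R$.

*Part (b).* Let $w'\in\mathcal W$, $x\in\mathcal A$, and $y=\pi_K(x)$. By (4) and (EC.4), $w(x)=w(y)+C(y-x)$. By (3), $w'(x)\le w'(y)+C(y-x)$. Thus $w'-w$ attains its maximum over $\mathcal A$ at some point $y^0\in K$. At that point $G(w'-w)(y^0)\le0$, so $Gw'(y^0)\le M(K)$. By (EC.4), the choice $w'=w$ attains this value. ∎

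### EC.1.3. Proof of Theorem 1

Let $w$ solve (4). For every $y\in\mathcal A$, Jensen's inequality and (3) give
$$Gw(y)\ge w(y+m)-w(y)\ge-D.$$
Together with (EC.4), this implies
$$\sum_t\alpha_t\,\mathbb E\,Gw(y_t)\ge\phi(K)M(K)-(1-\phi(K))D.$$

For any policy, (1) and (3) give $w(y_t+\xi_t)\le w(x_{t+1})+C(\zeta_t)$ and $w(y_t)\ge w(x_t)-C(y_t-x_t)$. Because $\xi_t$ is independent of $y_t$, (EC.1) yields
$$\mathbb E\,Gw(y_t)\le\mathbb E[w(x_{t+1})-w(x_t)]+\mathbb E\,C(y_t-x_t)+\kappa\,\mathbb E\,l(y_t).$$
Averaging over $t$ and using (EC.2) proves (5). ∎

### EC.1.4. Proofs of Theorem 2 and Corollary 1

**Lemma EC.1.** *Let $F$ be the distribution function of a bounded nonnegative random variable with mean $L$. For $A\ge0$ and $F(\theta)>0$, define*
$$B(\theta)=\frac{A+D}{F(\theta)}-D+(1+\kappa)\theta.$$
*Some $\theta$ with $F(\theta)\ge1/e$ satisfies $B(\theta)\le\frac e{e-1}\big(A+(1+\kappa)L\big)+\frac D{e-1}$. If $D\le A$, then some $\theta$ with $F(\theta)\ge1/e$ satisfies $B(\theta)\le1.87\big(A+(1+\kappa)L\big)$.*

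*Proof.* Let $\theta(u)=\min\{\theta:F(\theta)\ge u\}$. Then $F(\theta(u))\ge u$ and $\int_0^1\theta(u)\,du=L$. For $u_0\in(0,1)$, the average of $B(\theta(u))$ over $u\in[u_0,1]$ is therefore at most
$$\frac{(A+D)\ln(1/u_0)+(1+\kappa)L}{1-u_0}-D.$$
Some $u$ in this interval does at least as well as the average. Taking $u_0=1/e$ proves the first claim. For $u_0=0.463$, the display is at most $1.434A+0.434D+1.863(1+\kappa)L$, which proves the second. ∎

*Proof of Theorem 2.* By Proposition 1(b), $M(K_\theta)$ is nonnegative and nonincreasing in $\theta$. It is also right-continuous. Indeed, let $w$ solve (4) for $K_\theta$. The function $Gw$ is continuous, and the compact sets $K_{\theta'}$ decrease to $K_\theta$ as $\theta'\downarrow\theta$. Hence
$$M(K_{\theta'})\ge\min_{K_{\theta'}}Gw\longrightarrow M(K_\theta).$$
So $M(K_\theta)+(1+\kappa)\theta$ is lower semicontinuous and tends to infinity with $\theta$, and $\theta^*$ exists.

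For the competing policy, $F(\theta)=\phi(K_\theta)$ is a distribution function with mean $L$. Set $A=R+\kappa L+\delta$. Whenever $F(\theta)>0$, Theorem 1 gives $M(K_\theta)\le(A+D)/F(\theta)-D$. Therefore,
$$\hat J\le M(K_{\theta^*})+(1+\kappa)\theta^*+\delta\le B(\theta)+\delta. \tag{EC.5}$$
Part (a) follows from Lemma EC.1. With symmetric costs, $D=C(-m)\le A$ by (EC.3), so part (b) follows as well. The long-run statements follow by taking equal weights and letting $T\to\infty$. ∎

*Proof of Corollary 1.* Start the competing policy in its steady state and let $T\to\infty$. Then (EC.5) holds for long-run cost with $\delta=0$, and $D\le A$.

Take $\theta=(1+\chi^{2/3})L$. Cantelli's inequality gives $1/F(\theta)\le1+\chi^{2/3}$, and this bound is immediate if $\chi=0$. Hence
$$B(\theta)\le A+(A+D)\chi^{2/3}+(1+\kappa)(1+\chi^{2/3})L\le(1+2\chi^{2/3})\big(A+(1+\kappa)L\big).\qquad∎$$

### EC.1.5. Proof of Theorem 3

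In both constructions, locations 1 and 2 are *twins*. Moves between them are free, and they are equally far from location 3. In each period, an independent fair coin selects one twin as the *receiver*, and no trip ends at the other. All penalties equal $\beta$. Both constructions have the property
$$l(y_t)<\beta/2\ \Longrightarrow\ l(x_{t+1})>\beta/2. \tag{EC.6}$$

A service-level policy has $l(y_t)=\min\{l(x_t),\theta\}$, so (EC.6) leaves two cases.

- If $\theta\ge\beta/2$, then $l(y_t)\ge\beta/2$ in at least one of any two consecutive periods. The long-run cost is at least $\beta/4$.
- If $\theta<\beta/2$, then $l(y_t)=\theta$ for all $t\ge2$.

**Part (a).** Let $a=1.1$, let $q>0$ be small, and set $\beta=a/q$ and $N=8$. Location 3 is at distance 1 from the twins, so $C(z)=|z_3|$ and $\kappa=q/a$. Each twin has demand 3 in every period. There are three types of period, and all trips end at the receiver except as shown.

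| Type | Probability | Demand at location 3 | Exception |
|---|---|---|---|
| Down | $(1-q^2)(1-q)$ | $0$ | A fraction $q/6$ of each twin's trips ends at location 3 |
| Up | $(1-q^2)q$ | $1-q$ | None |
| Peak | $q^2$ | $2$ | Trips from location 3 end there |

Let $s=y_1+y_2-6=2-y_3$. The displacement $\xi_t$ changes $s$ by $-q$, $1-q$, and $0$ in the three types of period. The mean change is zero and the twins are symmetric, so demand is balanced. Moreover,
$$l(y)=\beta(3-y_1)^++\beta(3-y_2)^++aq\,s^++\beta(1-q^2)q\,(s-1-q)^+.$$
If $l(y)<\beta/2$, each twin holds more than $2.5$ units, and hence fewer than $5.5$. The twin that is not the receiver is left with fewer than $2.5$. This proves (EC.6).

Let $Z$ be the number of down periods between consecutive up periods, so that $\mathbb P(Z\ge i)=(1-q)^i$. We can write $Z=\lfloor -X/\ln(1-q)\rfloor$ with $X$ a standard exponential variable. Then $\mathbb E|qZ-X|\to0$ as $q\to0$, and so
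$$\mathbb E(qZ-b)^+\to e^{-b}\quad\text{uniformly in }b\ge0. \tag{EC.7}$$

Call the change in $s$ from $y_t+\xi_t$ to $y_{t+1}$ the *correction* in period $t$. Because $s$ is bounded and demand is balanced, upward and downward corrections have the same long-run expected rate under any policy.

*Upper bound on $J^*$.* Equalize the twins, and keep $s$ in $[0,1-q]$ by the smallest moves. Sales are then lost only on round trips in peak periods, so all corrections are repositioning moves. After each up period, $s$ is reset to $1-q$. The upward corrections before the next up period total $(qZ-1+q)^+$. In steady state, the number of down periods since the last up period also has the law of $Z$. By the renewal-reward theorem,
$$J^*\le2(1-q^2)q\,\mathbb E(qZ-1+q)^++aq\,\mathbb E(1-q-qZ)^+=q\Big(\frac{2+a}{e}+o(1)\Big).$$

*Lower bound for service-level policies.* If $\theta\ge\beta/2$, the cost is at least $a/(4q)$, which suffices for small $q$. Suppose $\theta<\beta/2$. On $K_\theta$ we have $-\theta/\beta\le s\le\theta/(aq)$. This interval has length $b=(1+q^2)\theta/(aq)$, so the upward corrections between consecutive up periods total at least $(qZ-b)^+$.

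The size of a correction is at most $C(y_{t+1}-x_{t+1})+C(\zeta_t)$. By (EC.1) and the renewal-reward theorem, in the long run
$$R+\kappa\theta\ge2(1-q^2)q\,\mathbb E(qZ-b)^+.$$
The long-run lost sales cost is $\theta=aqb/(1+q^2)$. By (EC.7), uniformly over thresholds and policies, the total cost is at least
$$q\Big(\min_{b\ge0}\{ab+2e^{-b}\}-o(1)\Big)=q\Big(a\big(1+\ln(2/a)\big)-o(1)\Big).$$
The ratio of the lower bound to the upper bound tends to $ea\big(1+\ln(2/a)\big)/(2+a)=1.5411\ldots$, which proves part (a).

**Part (b).** Let $\beta=1$, $N=4$, and $q=1/(4\kappa)$. Location 3 is at distance $\kappa$ from the twins, and demand is always $d=(1,1,2)$.

With probability $1-q$, the period is *ordinary*: trips from the twins end at location 3, and trips from location 3 end at the receiver. With probability $q/2$ all trips end at location 3, and with probability $q/2$ all trips end at the receiver. Demand is balanced.

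Here $l(y)=\sum_i(d_i-y_i)^+=\sum_i(y_i-d_i)^+$, which is also the number of units left unrented. If $l(y_t)<1/2$, the twin that is not the receiver is left with less than $1/2$. This proves (EC.6).

Consider the policy that first moves to $d$ and afterward only equalizes the twins. It keeps $y_3\in\{0,2,4\}$, so $l(y_t)\le2$, and it returns to $d$ after every ordinary period. Hence $J^*\le2q=1/(2\kappa)$.

A service-level policy with $\theta\ge1/2$ costs at least $1/4$. If $\theta<1/2$, then $|y_{t,3}-2|<1/2$ in every period. After a period that is not ordinary, $|x_{t+1,3}-2|>3/2$, so at least one unit must be moved at cost $\kappa$. The long-run cost is at least $q\kappa=1/4$. ∎

### EC.1.6. Proof of Theorem 4

We first recall Kac's formula. Take a two-sided stationary run $(Y_i)$ of the post-repositioning chain under $\pi$. Let $g_i\ge0$ be a fixed function of $Y_i$ and the sample used in step $i$, and let $\eta=\min\{i\ge1:Y_i\in K_\theta\}$. Shifting time gives
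$$\mathbb E\Big[\mathbf 1\{Y_0\in K_\theta\}\sum_{i=0}^{\eta-1}g_i\Big]=\sum_{i\ge0}\mathbb E\big[g_0;\ \text{the last visit to }K_\theta\text{ by time }0\text{ is at time }{-i}\big]\le\mathbb E\,g_0. \tag{EC.8}$$
Taking $g_i=1$ shows that $\mathbb E[\eta\mid Y_0\in K_\theta]\le1/\phi$.

The same shift shows that $\mathbb P(Y_0\in K_\theta,\,Y_\eta\in E)\le\nu(E)$ for measurable $E\subseteq K_\theta$. Both sides equal $\phi$ for $E=K_\theta$, so equality holds for all $E$. Thus $\nu(\cdot\mid K_\theta)$ is preserved from one visit to the next.

Each step of a copy uses a sample that is independent of that copy's past. In each real period, the copy therefore makes one excursion of the chain, starting from $\nu(\cdot\mid K_\theta)$. This proves the bound on the number of evaluations. Since $K_\theta$ is convex, $\hat y_t\in K_\theta$, so $y_t$ is well defined and satisfies (2).

*Movement of the average.* Let $y_t^j$ be copy $j$ at the start of period $t$, and let $\eta^j$ be the length of its excursion. Write
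$$y^j_{t+1}-y^j_t-\xi_t=a^j+(\eta^j-1)m+b^j.$$
Here $a^j$ is the sum of the copy's repositioning moves and terms $\zeta$ over the excursion, and $b^j$ is the sum of $\xi-m$ over its $\eta^j-1$ simulated steps. By (EC.8) and (EC.1),
$$\mathbb E\,C(a^j)\le\frac{R+\kappa L}{\phi},\qquad \mathbb E\,C\big((\eta^j-1)m\big)\le\frac{1-\phi}{\phi}\,D.$$

Condition on the history through the real sample of period $t$. The vectors $b^j$ are then independent, and $\eta^j-1$ is a stopping time for the simulated samples of copy $j$, with finite mean almost surely. By Wald's identities, each $b^j$ has conditional mean zero, and
$$\mathbb E\,(b_i^j)^2=\operatorname{Var}(\xi_{t,i})\,\mathbb E(\eta^j-1)\le\operatorname{Var}(\xi_{t,i})\,\frac{1-\phi}{\phi}.$$
Hence $\mathbb E\|\frac1S\sum_jb^j\|_1\le\sigma\sqrt{(1-\phi)/(S\phi)}$. Combining these bounds gives
$$\mathbb E\,C(\hat y_{t+1}-\hat y_t-\xi_t)\le\frac{R+\kappa L+D}{\phi}-D+\frac{c_{\max}\sigma}{2}\sqrt{\frac{1-\phi}{S\phi}}. \tag{EC.9}$$

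*Movement of the real system.* Let $\Psi_t=C(\hat y_t-y_t)$, which lies in $[0,c_{\max}N]$. Because $y_{t+1}$ is on the segment from $x_{t+1}$ to $\hat y_{t+1}$,
$$C(y_{t+1}-x_{t+1})+\Psi_{t+1}=C(\hat y_{t+1}-x_{t+1})\le C(\hat y_{t+1}-\hat y_t-\xi_t)+\Psi_t+C(-\zeta_t).$$
Sum over $t$ and use (EC.1) with $l(y_t)\le\theta$. The long-run repositioning cost is at most the right side of (EC.9) plus $\kappa\theta$. Lost sales add at most $\theta$, which proves (6).

For the last claim, apply Lemma EC.1 with $F(\theta)=\nu(K_\theta)$ and $A=R+\kappa L$. With symmetric costs, $D\le A$ by (EC.3) in steady state. When $\phi\ge1/e$, the last term of (6) is at most $\frac12\sqrt{e-1}\,c_{\max}\sigma/\sqrt S\le c_{\max}\sigma/\sqrt S$. ∎
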